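# Removable Singularities for Hölder Metric Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In directional Hölder metric regularity of order $\gamma$, the error bound is required only for residuals below a gauge that vanishes at the reference point. We let the gauge vanish on a compact set and ask when it can be dropped. If the image of the set is thin, this is possible whenever the set is a $\gamma$-snowflake. For sets lying in a subspace of codimension four the converse holds, and we determine exactly which Hölder orders survive. Thus the middle-thirds Cantor set is removable for every $\gamma$, and the von Koch curve exactly for $\gamma\ge\log3/\log4$, whereas $\{0\}\cup\{1/n\}$ is removable for no $\gamma<1$. For Lipschitz mappings we obtain a second characterization, by a strictly weaker condition. As an application, the original gauge is superfluous in the zero direction at non-isolated points of the graph, unless the target is a line.

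## 1 Introduction

Hölder metric regularity bounds the distance to the solution set of an inclusion by a power of the residual. Its theory was developed by Borwein and Zhuang [1], Frankowska and Quincampoix [2] and Ioffe [3], among others. Lee and Pham [4] related it to openness for semialgebraic multifunctions. Directional and weighted variants were introduced by Gfrerer [5, 6]; for recent work on such relaxed notions, see [7, 8].

Ngai, Tron and Théra [9] studied a directional version in which the estimate $d(x,F^{-1}(y))\le\tau\,d(y,F(x))^\gamma$ is imposed only under the gauge condition
$$d(y,F(x))\le\eta\,\|(x,y)-(\bar x,\bar y)\|^{1/\gamma}.$$
They observed that $x\mapsto x^2$ is regular in this sense, with $\gamma=1/2$, although it is not open. The gauge therefore permits a singularity at the reference point. We ask when such a singularity is removable. More generally, *if the gauge is a power of the distance to a compact set $A$, for which $A$ does the restricted estimate imply the unrestricted one?*

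One obstruction is visible in $x^2$: the singular values may form a wall in the target. When $\gamma<1$ there is a second obstruction. Near the origin, the mapping
$$(t,w)\mapsto(|w|^2t,\,w),\qquad (t,w)\in\mathbb R\times\mathbb R^{m-1},$$
satisfies the restricted estimate with $\gamma=1/3$ relative to the $t$-axis. It sends this axis to a single point, and yet it is not open. The reason is that solutions can slide along the axis while the right-hand side hardly moves. We show that these are the only two obstructions, and we describe each of them exactly.

The closest earlier results known to us are of two kinds. For differentiable mappings with a small critical set, Titus and Young [10] and Church and Timourian [11] obtained openness and topological normal forms, without rates. For functions on a domain, Gehring and Martio [12] determined when local Hölder bounds imply global ones. Their scale is set by the argument of the function, whereas ours is set by the unknown solution $x\in F^{-1}(y)$. Our sufficiency proof builds on classical path lifting (see John [13]), which is all that is needed when $\gamma=1$. Snowflakes were characterized by Tyson and Wu [14]; see also [15]. They carry nonconstant Hölder functions of exponent larger than one, a phenomenon that underlies Whitney's example [16] and is used by Naor [17]. We have not found an earlier connection between snowflakes and removability for metric regularity.

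Section 2 fixes the definitions. Section 3 proves the basic estimate and shows that its hypothesis on singular values is necessary. Section 4 characterizes removable sets, and Section 5 does the same for Lipschitz mappings. Section 6 gives applications and examples.

## 2 Notations and Preliminaries

Throughout, $X$ and $Y$ are nonzero real Banach spaces, products carry the sum norm, $\gamma\in(0,1]$ and $p=1/\gamma$. The set $A\subset X$ is nonempty and compact. Open balls are written $B(x,r)$. A multifunction is *closed* if its graph is closed. None of the properties defined below changes under equivalent renorming.

A multifunction $F:X\rightrightarrows Y$ is *$\gamma$-regular at* $\bar z=(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $\tau>0$,
$$d(x,F^{-1}(y))\le\tau\,d(y,F(x))^\gamma\tag{1}$$
for all $(x,y)$ near $\bar z$.

**Definition 2.1.** Let $E\subset X\times Y$ be closed and $\bar z\in E\cap\operatorname{gph}F$. We call $F$ *$\gamma$-regular off $E$ at $\bar z$* if there are $\tau,\eta,\delta>0$ such that (1) holds for all $(x,y)\in B(\bar z,\delta)$ with
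$$d(y,F(x))\le\eta\,d((x,y),E)^p.$$
We call $F$ *$\gamma$-regular off $A$* if this holds with $E=A\times Y$ at every point of $\operatorname{gph}F\cap(A\times Y)$. We call $F$ *$\gamma$-regular on $A$* if it is $\gamma$-regular at every such point.

For $E=\{\bar z\}$ this is metric $\gamma$-regularity in the direction $(0,0)$ in the sense of [9]. Regularity in a direction $(u,v)$ is obtained by further restricting $(x,y)-\bar z$ to the cone generated by some ball about $(u,v)$.

A *chain* in $A$ with $k\ge1$ links is a sequence $a_0,\dots,a_k\in A$. Its *span* and *cost* are
$$\Delta=\|a_k-a_0\|,\qquad S=\sum_{i=1}^k\|a_i-a_{i-1}\|^p.$$
By Hölder's inequality,
$$\Delta^p\le k^{p-1}S.\tag{2}$$
We set
$$\omega_A(s)=s^\gamma+\sup\{\Delta:\ \Delta\text{ is the span of a chain in }A\text{ of cost at most }s\}.$$

**Definition 2.2.** The set $A$ is a *$\gamma$-snowflake* if there is $C$ such that $\Delta^p\le CS$ for all chains in $A$. It is a *weak $\gamma$-snowflake* if this holds for all chains with $k\Delta\le1$.

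The first notion is the usual one: $\|a-b\|$ is comparable to $\varrho(a,b)^\gamma$ for some metric $\varrho$ on $A$. One may take for $\varrho(a,b)$ the infimum of the costs of chains from $a$ to $b$. Every set is a $1$-snowflake.

**Definition 2.3.** A closed set $K\subset Y$ is *thin* if $Y\setminus K$ is dense and there is $\lambda\ge1$ such that any $y,y'\notin K$ with $\|y-y'\|<1/\lambda$ are joined in $Y\setminus K$ by a path of length at most $\lambda\|y-y'\|$.

This is a local quasiconvexity condition on the complement; compare [18]. The following fact is standard.

**Lemma 2.4.** *Compact subsets of infinite-dimensional spaces are thin. So are closed sets $K\subset\mathbb R^m$ with $\mathcal H^{m-1}(K)=0$.*

*Proof.* In both cases $K$ has empty interior. Let $y,y'\notin K$ be distinct. The cones over $K$ with vertices $y$ and $y'$ are $\sigma$-compact in the first case and Lebesgue null in the second. Hence some $y''\in B(y,\|y-y'\|)$ lies in neither cone. The segments $[y,y'']$ and $[y'',y']$ avoid $K$, so $\lambda=3$ works. ∎

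## 3 A Chain Estimate for Regularity across a Singular Set

**Lemma 3.1.** *Let $F$ be $\gamma$-regular off $E$ at $\bar z$. There are $\tau,\eta,\delta>0$ with the following property. If $z=(x,y)\in\operatorname{gph}F\cap B(\bar z,\delta)$ and $\|y'-y\|\le\eta\,d(z,E)^p$, then some $x'\in F^{-1}(y')$ satisfies $\|x'-x\|\le\tau\|y'-y\|^\gamma$.*

*Proof.* Let $\tau_0,\eta_0,\delta_0$ be the constants of Definition 2.1. Take $\tau=2\tau_0$, $\eta=\min\{1/2,2^{-p}\eta_0\}$ and $\delta=\min\{1,\delta_0/2\}$. Then $\|y'-y\|\le d(z,E)/2$, so $(x,y')\in B(\bar z,\delta_0)$ and $d((x,y'),E)\ge d(z,E)/2$. Thus Definition 2.1 applies to $(x,y')$. If $y'=y$, take $x'=x$. ∎

With these constants we lift paths as follows. Let $\sigma:[0,L]\to Y$ be $1$-Lipschitz, let $z_0=(x_0,\sigma(0))\in\operatorname{gph}F$, and put $\ell_0=0$. As long as $z_i\in B(\bar z,\delta)$ and $\ell_i<L$, set
$$h_i=\min\{\eta\,d(z_i,E)^p,\ L-\ell_i\},\qquad\ell_{i+1}=\ell_i+h_i.$$
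Then choose $z_{i+1}=(x_{i+1},\sigma(\ell_{i+1}))\in\operatorname{gph}F$ with $\|x_{i+1}-x_i\|\le\tau h_i^\gamma$. Call step $i$ *full* if $h_i=\eta\,d(z_i,E)^p$. Only a last step can fail to be full.

For $\gamma<1$, the sum $\sum h_i^\gamma$ is not controlled by $L$. We control instead the projection of the lift onto $A$.

**Lemma 3.2.** *Suppose $E\subset A\times Y$. Let $a_i\in A$ be a nearest point to $x_i$, and put $\kappa=2(\tau+\eta^{-\gamma})$. If $i<j$ and the steps $i,\dots,j-1$ are full, then the chain $a_i,\dots,a_j$ has cost at most $\kappa^p(\ell_j-\ell_i)$, and*
$$\|x_j-x_i\|\le\|a_j-a_i\|+\kappa(\ell_j-\ell_i)^\gamma.$$
*Consequently, any two iterates with $i<j$ satisfy*
$$\|x_j-x_i\|\le2\,\omega_A\big(\kappa^p(\ell_j-\ell_i)\big).\tag{3}$$

*Proof.* If step $n$ is full, then $\|x_n-a_n\|\le d(z_n,E)=\eta^{-\gamma}h_n^\gamma$. Therefore
$$\|x_{n+1}-a_{n+1}\|\le\|x_{n+1}-a_n\|\le\kappa h_n^\gamma/2,$$
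and $\|a_{n+1}-a_n\|^p\le\kappa^ph_n$. The first two assertions follow. They give (3) without the factor $2$. A last step that is not full adds at most $\tau(\ell_j-\ell_i)^\gamma$. ∎

The hypothesis on the singular set will be the following.

**(H)** The set $\operatorname{gph}F\setminus E$ is dense in $\operatorname{gph}F$, and $\operatorname{gph}F\cap E\subset X\times K$ for some thin set $K\subset Y$.

If $X$ and $Y$ are infinite-dimensional, $F:X\to Y$ is continuous and $E=A\times Y$, then (H) holds automatically.

**Theorem 3.3.** *Assume that $\omega_A(s)\to0$ as $s\downarrow0$. Let $E\subset A\times Y$ be closed. Let $F$ be a closed multifunction that satisfies* (H) *and is $\gamma$-regular off $E$ at $\bar z$. Then there is $C>0$ such that*
$$d(x,F^{-1}(y))\le2\,\omega_A\big(C\min\{1,d(y,F(x))\}\big)$$
*for all $(x,y)$ near $\bar z$. In particular, if $A$ is a $\gamma$-snowflake, then $F$ is $\gamma$-regular at $\bar z$.*

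*Proof.* Put $\theta(s)=2\omega_A(\kappa^p\lambda s)$. Choose $s_0\in(0,1/\lambda)$ with $\theta(s_0)+\lambda s_0<\delta/2$. Then choose $s_1\in(0,s_0/2]$ with $\theta(2s_1)+2s_1<\delta/4$.

*Claim 1. Let $(x,y)\in\operatorname{gph}F\cap B(\bar z,\delta/2)$, with $y,y'\notin K$ and $\|y-y'\|\le s_0$. Then some $x'\in F^{-1}(y')$ satisfies $\|x'-x\|\le\theta(\|y-y'\|)$.*

Join $y$ to $y'$ in $Y\setminus K$ by a path $\sigma$ of length at most $\lambda\|y-y'\|$, and lift it from $(x,y)$. By (3), all iterates remain in $B(\bar z,\delta)$.

Suppose there are infinitely many steps. Then $\ell_i$ converges to some $\ell$, and by (3) the points $z_i$ converge to a point $z\in\operatorname{gph}F$ with second coordinate $\sigma(\ell)$. Since $\eta\,d(z_i,E)^p=h_i\to0$, we have $z\in E$. Hence $\sigma(\ell)\in K$, a contradiction. So the lift reaches $y'$, and (3) gives the estimate.

*Claim 2. If $(x,y)\in\operatorname{gph}F\cap B(\bar z,\delta/4)$ and $s=\|y-y'\|\le s_1$, then $d(x,F^{-1}(y'))\le\theta(2s)$.*

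Assume $s>0$ and let $0<\varepsilon<s/3$. By (H), Lemma 3.1 and the density of $Y\setminus K$, there is $(x_0,y_0)\in\operatorname{gph}F$ within $\varepsilon$ of $(x,y)$ with $y_0\notin K$. Choose $y_n\in B(y',\varepsilon)\setminus K$, $n\ge1$, converging to $y'$ so fast that
$$\sum_{n\ge1}\theta(\|y_{n+1}-y_n\|)<\varepsilon.$$
Successive applications of Claim 1 give a Cauchy sequence $x_n\in F^{-1}(y_n)$ with $\|x_n-x\|\le\theta(2s)+2\varepsilon$. By the choice of $s_1$, the points $(x_n,y_n)$ stay in $B(\bar z,\delta/2)$. The limit of $x_n$ belongs to $F^{-1}(y')$. Letting $\varepsilon\downarrow0$ proves the claim.

Now let $(x,y)\in B(\bar z,\delta/8)$ and put $\rho=d(y,F(x))$. If $\rho<s_1/2$, choose $y_0\in F(x)$ with $\|y_0-y\|\le2\rho$. Claim 2 at $(x,y_0)$ gives $d(x,F^{-1}(y))\le\theta(4\rho)$. If $\rho\ge s_1/2$ and $(x,y)$ is close enough to $\bar z$, Claim 2 at $\bar z$ gives
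$$d(x,F^{-1}(y))\le\|x-\bar x\|+\theta(2\|y-\bar y\|)\le\theta(2s_1)\le\theta(4\min\{1,\rho\}).$$
Finally, a $\gamma$-snowflake satisfies $\omega_A(s)=O(s^\gamma)$. ∎

Thinness cannot be replaced by any weaker condition on a compact set $K$.

**Proposition 3.4.** *Let $K\subset Y$ be compact and not thin. Then there are a Banach space $X$, a compact $\gamma$-snowflake $A\subset X$ and a closed multifunction $F:X\rightrightarrows Y$ such that:*

- *$F(A)\subset K$, and $\operatorname{gph}F\setminus(A\times Y)$ is dense in $\operatorname{gph}F$;*
- *$F$ is $\gamma$-regular off $A$, but not on $A$.*

*Proof.* Put $\psi(s)=|s-\cdot|^\gamma\in C[0,1]$, so that $\|\psi(s)-\psi(t)\|=|s-t|^\gamma$ for $s,t\in[0,1]$. Let $X=C[0,1]\times\mathbb R$, $A=\psi([0,1])\times\{0\}$ and $U=Y\setminus K$.

Let $\mathcal L$ be the Banach space of bounded functions on $U$ that have a common Lipschitz constant on all balls contained in $U$. Its norm is the supremum norm plus the least such constant. For $h\in\mathcal L$ with values in $[0,1]$, define
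$$G(y)=\big(\psi(h(y)),\,d(y,K)^\gamma\big),\qquad\operatorname{gph}F=\overline{\{(G(y),y):y\in U\}}.$$
Taking the closure adds only points of $A\times K$. Since $A$ is compact, the range of $F$ is $\overline U$. Moreover $d(G(y),A)^p=d(y,K)$, and $G$ is $\gamma$-Hölder on the balls $B(y,d(y,K))$ with a uniform constant. Thus $F$ is $\gamma$-regular off $A$.

If $\overline U\ne Y$, then regularity fails at any point of the graph whose second coordinate is a boundary point of $\overline U$. So assume that $U$ is dense.

Some $h\in\mathcal L$ is not Lipschitz on $U$. This follows by a familiar argument. Otherwise the uniform boundedness principle would give $\operatorname{Lip}(h)\le C\|h\|_{\mathcal L}$ for all $h$. Applied to $\min\{1,d_U(y,\cdot)\}$, where $d_U$ is the length distance in $U$, this would show that $K$ is thin.

Normalize such an $h$ to take values in $[0,1]$, and choose $y_n,y_n'\in U$ with $|h(y_n)-h(y_n')|>n\|y_n-y_n'\|$. For large $n$ we have $d(y_n,K)\le\|y_n-y_n'\|\to0$. Hence $(G(y_n),y_n)$ has a cluster point in $A\times K$. Since $F^{-1}(y_n')=\{G(y_n')\}$ and
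$$\|G(y_n)-G(y_n')\|>n^\gamma\|y_n-y_n'\|^\gamma,$$
$F$ is not $\gamma$-regular at that point. ∎

## 4 Characterization of Removable Sets

We now turn chains of small cost into singular mappings. A space $X_0$ is identified with the subspace $X_0\times\{0\}$ of a product.

**Proposition 4.1.** *Let $A$ be a compact subset of a Banach space $X_0$, let $m\ge2$, and put $X=X_0\times\mathbb R^{m+1}$. Consider a sequence of chains in $A$ with $k_j$ links, costs $S_j$ and spans $\Delta_j>0$. Let $\varepsilon_j\in(0,1]$, and assume that*
$$\Delta_j\to0,\qquad T_j:=2^p(S_j+k_j\varepsilon_j^p)\to0.$$
*After passing to a subsequence, there is a continuous mapping $F:X\to\mathbb R^m$ such that:*

(i) *$F$ is $\gamma$-regular off $A$ and maps $A$ into a line;*

(ii) *there are points $(x_j,y_j)$, converging to a point of $\operatorname{gph}F\cap(A\times\mathbb R^m)$, with*
$$\|y_j-F(x_j)\|\le2T_j,\qquad d(x_j,F^{-1}(y_j))\ge\Delta_j/4;$$

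(iii) *if $\varepsilon_j\ge\Delta_j^p$ for all $j$, then $F$ is locally Lipschitz.*

*Proof.* Write $V=X_0\times\mathbb R$, $X=V\times\mathbb R\times\mathbb R^{m-1}$ and $\mathbb R^m=\mathbb R\times\mathbb R^{m-1}$. The factor $\mathbb R^{m-1}$ carries the Euclidean norm.

We may assume that both endpoints of the chains converge to a point $\bar a\in A$. Let $c_j$ be an endpoint farthest from $\bar a$, and put $R_j=\Delta_j/4$. Then $\|c_j-\bar a\|\ge2R_j$. Along a subsequence, $R_j\le1$ and the balls $B_j=B(c_j,R_j)\subset V$ have disjoint closures. Set
$$\Omega=\bigcup_jB_j,\qquad b(v)=\sup_j\,(R_j-\|v-c_j\|).$$
The function $b$ is $1$-Lipschitz, equals $R_j-\|v-c_j\|$ on $\overline{B_j}$, and is nonpositive off $\Omega$. For $v=(\xi,r)\in V$ and $h\ge0$, let $v^h$ be a point obtained by moving $r$ a distance $h$ away from $0$. Since $V$ has the sum norm,
$$b(v^h)=b(v)-h.\tag{4}$$

For $v\in\overline{B_j}$, let
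$$g_j(v)=\inf_\Gamma\int_\Gamma\big(d(\cdot,A)+\varepsilon_j\big)^{p-1}\,ds,$$
where $\Gamma$ runs over the rectifiable paths from $v$ to $V\setminus B_j$. This function is $2^{p-1}$-Lipschitz and vanishes on $\partial B_j$. Following the $j$th chain, whose links have lengths $\delta_i$, we obtain
$$g_j(c_j)\le\sum_i\delta_i(\delta_i+\varepsilon_j)^{p-1}\le T_j.\tag{5}$$

For $\varepsilon\ge0$ and $w\in\mathbb R^{m-1}\setminus\{0\}$, put
$$\phi(\varepsilon)=\varepsilon+\sup_jR_j^p\min\{1,\varepsilon/\varepsilon_j\},\qquad\Phi(w)=\phi(|w|)\frac w{|w|},\qquad\Phi(0)=0.$$
Since $R_j\to0$, the function $\phi$ is continuous, and $\Phi$ is a homeomorphism of $\mathbb R^{m-1}$. The mapping $\Phi-\mathrm{id}$ is the gradient of a convex function, so
$$|\Phi(w)-\Phi(w')|\ge|w-w'|.\tag{6}$$

Finally, define
$$u(v,\varepsilon)=\begin{cases}\min\{(R_j+\varepsilon)^{p-1}b(v),\ \ g_j(v)+2^p\phi(\varepsilon)\},&v\in B_j,\\ b(v),&v\notin\Omega,\end{cases}\tag{7}$$
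and
$$F(v,t,w)=\big(|t|+u(v,|w|),\ \Phi(w)\big).$$

*Claim 1. For $\varepsilon,\varepsilon'$ in a bounded interval there is a constant $M$ such that*
$$|u(v,\varepsilon)-u(v',\varepsilon')|\le M\big(\|v-v'\|+|\phi(\varepsilon)-\phi(\varepsilon')|\big).$$

The minimum in (7) vanishes on $\partial B_j$, as does $b$. Hence $u(\cdot,\varepsilon)$ is uniformly Lipschitz on the sets $\overline{B_j}$ and on $V\setminus\Omega$. Cutting the segment $[v,v']$ at no more than two boundary points gives the estimate in $v$.

The $\varepsilon$-derivative of $(R_j+\varepsilon)^{p-1}b(v)$ lies between $0$ and $(p-1)(R_j+\varepsilon)^{p-1}$, because $0<b(v)\le R_j$. Together with $|\varepsilon-\varepsilon'|\le|\phi(\varepsilon)-\phi(\varepsilon')|$, this proves the claim.

It follows that $F$ is continuous. If $\varepsilon_j\ge\Delta_j^p$ for all $j$, then $\phi$ is $2$-Lipschitz, which gives (iii).

*Claim 2. Let $\varepsilon\in[0,1]$, $h\in(0,1]$ and $2h\le d(v,A)+\varepsilon$. Then some $v'$ with $\|v'-v\|\le h$ satisfies $u(v',\varepsilon)\le u(v,\varepsilon)-h^p/2$.*

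If $v\notin\Omega$, take $v'=v^h$ and use (4).

Suppose next that $v\in B_j$ and that the first term attains the minimum in (7). Again take $v'=v^h$, and note that $R_j+\varepsilon\ge h$. If $b(v)>h$, then $v'\in B_j$, and $u$ decreases by at least $(R_j+\varepsilon)^{p-1}h\ge h^p$. If $b(v)\le h$, then $v'\notin\Omega$, and the decrease is
$$(R_j+\varepsilon)^{p-1}b(v)+h-b(v)\ge h^p.$$

Suppose finally that the second term in (7) is strictly smaller than the first. Then $\varepsilon<\varepsilon_j$, since otherwise
$$(R_j+\varepsilon)^{p-1}b(v)\le(R_j+\varepsilon)^p\le2^p(R_j^p+\varepsilon)\le2^p\phi(\varepsilon).$$
Take a path from $v$ to $V\setminus B_j$ whose integral is at most $g_j(v)+h^p/2$. Stop it at its first exit point $e$, and let $l$ be its length. Up to arc length $h$, the integrand is at least $h^{p-1}$.

If $l>h$, let $v'\in B_j$ be the point at arc length $h$. Then $g_j(v')\le g_j(v)-h^p/2$, which suffices. If $l\le h$, then $u(v,\varepsilon)\ge g_j(v)\ge lh^{p-1}-h^p/2$. The point $v'=e^{h-l}$ satisfies
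$$u(v',\varepsilon)=-(h-l)\le-(h-l)h^{p-1},$$
and the claim follows.

We now prove (i). Clearly $F(A)\subset\mathbb R\times\{0\}$. Let $M$ be the constant of Claim 1 for the interval $[0,1]$. Take $x=(v,t,w)$ with
$$\rho:=d(x,A)=d(v,A)+|t|+|w|\le1/2.$$
Let $y=(y_1,y_2)$ satisfy $0<s:=\|y-F(x)\|\le(\rho/4)^p/(2M+2)$. Put $h=((2M+2)s)^\gamma$, so that $s\le h\le\rho/4$.

Write $f_\varepsilon(v,t)=|t|+u(v,\varepsilon)$, and let $D$ be the closed ball of radius $h$ about $(v,t)$. Within $D$, the function $f_{|w|}$ can be increased by $h^p/2=(M+1)s$ by increasing $|t|$. It can also be decreased by this amount: decrease $|t|$ if $|t|\ge h$, and apply Claim 2 otherwise.

Let $w'=\Phi^{-1}(y_2)$. By (6), $|w'-w|\le s$, and in particular $|w'|\le1$. By Claim 1, $|f_{|w'|}-f_{|w|}|\le Ms$ everywhere. Thus $f_{|w'|}$ takes values on both sides of $y_1$ in $D$, and so it takes the value $y_1$. Consequently $d(x,F^{-1}(y))\le h+s\le2h$, which is (i).

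For (ii), take $x_j=(c_j,0,0)$ and $y_j=(-T_j,0)$. By (5), $0\le u(c_j,0)\le T_j$. Hence $\|y_j-F(x_j)\|\le2T_j$, and $F(\bar a)=0$ by continuity. If $F(v,t,w)=y_j$, then $w=0$ and $u(v,0)<0$, so $v\notin B_j$. Therefore $d(x_j,F^{-1}(y_j))\ge R_j$. ∎

We can now determine which orders of regularity survive on $A$.

**Theorem 4.2.** *Let $0<\beta\le\gamma\le1$, and let $A\subset X$ be compact. Consider the following assertions.*

(a) *There is $C$ such that every chain in $A$ satisfies*
$$\|a_k-a_0\|^{1/\beta}\le C\sum_{i=1}^k\|a_i-a_{i-1}\|^{1/\gamma}.$$

(b) *For every Banach space $Y$, every closed multifunction $F:X\rightrightarrows Y$ that is $\gamma$-regular off $A$ and satisfies* (H) *with $E=A\times Y$ is $\beta$-regular on $A$.*

(c) *Every continuous mapping $F:X\to\mathbb R^3$ that is $\gamma$-regular off $A$ and maps $A$ into a line is $\beta$-regular on $A$.*

*Then* (a) *implies* (b). *If $A$ lies in a closed subspace of codimension four, the three assertions are equivalent. In particular, such a set is removable without loss of order if and only if it is a $\gamma$-snowflake.*

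*Proof.* Under (a), $\omega_A(s)=O(s^\beta)$ on bounded intervals, and Theorem 3.3 gives (b).

Assume now the codimension hypothesis. Then $A$ is nowhere dense, and lines in $\mathbb R^3$ are thin by Lemma 2.4. Hence (b) implies (c).

Suppose that (a) fails. Then there are chains with $S_j^\beta/\Delta_j\to0$. Since $A$ is bounded, $S_j\to0$. Put $r_j=(S_j^\beta\Delta_j)^{1/2}$, and stop the $j$th chain at its first point whose distance from the initial point is at least $r_j$. The new span lies in $[r_j,r_j+S_j^\gamma]$. We may therefore assume in addition that $\Delta_j\to0$.

After renorming, $X=X_0\times\mathbb R^4$ with $A\subset X_0$. Apply Proposition 4.1 with $m=3$ and with $\varepsilon_j$ so small that $k_j\varepsilon_j^p\le S_j$. Then $T_j^\beta/\Delta_j\to0$, so the resulting mapping violates (c). ∎

## 5 Removable Sets for Lipschitz Mappings

For Lipschitz mappings, only chains with polynomially many links matter. For $\nu>0$, consider the following condition.

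**(W$_\nu$)** There is $C$ such that $\Delta^p\le CS$ for every chain in $A$ with $k\Delta^\nu\le1$.

Thus (W$_1$) says that $A$ is a weak $\gamma$-snowflake.

**Lemma 5.1.** *The conditions* (W$_\nu$), $\nu>0$, *are all equivalent.*

*Proof.* Clearly (W$_N$) implies (W$_\nu$) when $N\ge\nu$. It suffices to show that (W$_\nu$) implies (W$_N$) for $N=\nu(1+\nu/(2p))$, since iteration then gives arbitrarily large exponents.

Let $C\ge2^p$ be a constant for (W$_\nu$), and take a chain with $k\Delta^N\le1$. We may assume $0<S\le\Delta^p$. By (2), we may also assume that $\Delta$ is smaller than any fixed positive constant.

Put $r=\Delta^{N/\nu}/2$ and cut the chain into consecutive blocks. Each block ends at the first point at distance at least $r$ from its initial point, or at $a_k$ if there is no such point. If a block has span at most $2r$, then (W$_\nu$) applies to it, because $k(2r)^\nu\le1$. Otherwise its last link is at least half its span. In both cases, the $p$th power of its span is at most $C$ times its cost.

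The endpoints of the blocks thus form a chain of span $\Delta$ and cost at most $CS$. All its links, except possibly the last, have length at least $r$. For small $\Delta$, their number is at most
$$1+C(\Delta/r)^p=1+2^pC\Delta^{-\nu/2}\le\Delta^{-\nu}.$$
A second application of (W$_\nu$) gives $\Delta^p\le C^2S$. ∎

**Theorem 5.2.** *Let $m\ge2$, and let $A\subset X$ be a nowhere dense compact set of upper box dimension less than $m-1$. If $A$ is a weak $\gamma$-snowflake, then every locally Lipschitz mapping $F:X\to\mathbb R^m$ that is $\gamma$-regular off $A$ is $\gamma$-regular on $A$. The converse holds if $A$ lies in a closed subspace of codimension $m+1$.*

*Proof.* For sufficiency, fix $\bar x\in A$ and put $\bar z=(\bar x,F(\bar x))$ and $K=F(A)$. Use the constants of Lemmas 3.1 and 3.2 for $E=A\times\mathbb R^m$. Decrease $\delta$ so that $F$ is $M$-Lipschitz on $B(\bar x,2\delta)$. Then
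$$d(F(x),K)\le M\,d(x,A)\quad\text{for }x\in B(\bar x,\delta).\tag{8}$$
Since $F|_A$ is Lipschitz, there is $\alpha\in(0,m-1)$ such that the $\varepsilon$-neighborhood of $K$ has volume $O(\varepsilon^{m-\alpha})$ as $\varepsilon\downarrow0$. Fix $N$ with $N(m-1-\alpha)\ge m$. Call a segment *$r$-clear* if its length is at most $3r$ and its distance from $K$ is at least $r^N$.

*Claim 1. There is $\Lambda$ such that the following holds for all small $r$. If $(x,y)\in\operatorname{gph}F\cap B(\bar z,\delta/2)$ and $[y,y']$ is $r$-clear, then some $x'\in F^{-1}(y')$ satisfies $\|x'-x\|\le\Lambda r^\gamma$.*

Lift the segment. By (8), a full step has $h_i\ge\eta(r^N/M)^p$. Hence there are $O(r^{1-Np})$ full steps. By Lemma 3.2, the associated chain $a_0,a_1,\dots$ has cost at most $3\kappa^pr$.

Let $C$ be a constant for (W$_\nu$) with $\nu=Np^2$, and fix $\Lambda_0>(3C)^\gamma\kappa$. Suppose there is a first index $j$ with $\Delta:=\|a_j-a_0\|\ge\Lambda_0r^\gamma$. Then $\Delta\le(\Lambda_0+3^\gamma\kappa)r^\gamma$, so $j\Delta^\nu=O(r)$. For small $r$, condition (W$_\nu$) gives $\Delta^p\le3C\kappa^pr$, a contradiction.

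By Lemma 3.2, all the points $x_j$ therefore lie within $(\Lambda_0+2\cdot3^\gamma\kappa)r^\gamma$ of $x$. For small $r$, the lift stays in $B(\bar z,\delta)$ and reaches $y'$.

*Claim 2. Let $r=\|y-y'\|>0$ be small, and put $r_n=2^{-|n|}r$ for $n\in\mathbb Z$. There are points $y_n\in B(y,r_n)$ for $n\le0$, and $y_n\in B(y',r_n)$ for $n>0$, such that each segment $[y_n,y_{n+1}]$ is $r_n$-clear.*

Choose the points independently and uniformly in these balls. The length condition always holds. For each $t\in[0,1]$, the point $(1-t)y_n+ty_{n+1}$ has probability density $O(r_n^{-m})$, because one of the two coefficients is at least $1/2$.

Put $\varepsilon=r_n^N$. If the $n$th segment comes within $\varepsilon$ of $K$, then one of $O(r_n/\varepsilon)$ such points, with equally spaced values of $t$, lies within $2\varepsilon$ of $K$. The probability of this event is
$$O(r_n^{1-m}\varepsilon^{m-1-\alpha})=O(r_n).$$
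The sum over $n$ is $O(r)$, which is less than $1$ for small $r$. This proves the claim.

Now let $x\notin A$ be close to $\bar x$, put $y=F(x)$, and let $y'\ne y$ be close to $F(\bar x)$. Take the points $y_n$ of Claim 2. For a sufficiently negative $n_0$, Lemma 3.1 gives $x_{n_0}\in F^{-1}(y_{n_0})$ with $\|x_{n_0}-x\|\le\tau r^\gamma$. Claim 1 then gives points $x_n\in F^{-1}(y_n)$, $n>n_0$, with $\|x_{n+1}-x_n\|\le\Lambda r_n^\gamma$.

The total displacement is $O(r^\gamma)$, so the construction stays in $B(\bar z,\delta/2)$, and $x_n$ converges to a point of $F^{-1}(y')$. This proves (1) for $x\notin A$. The estimate extends to $x\in A$ by continuity.

For the converse, suppose that $A$ is not a weak $\gamma$-snowflake. Then $p>1$, and (W$_\nu$) fails for $\nu=(p^2-p)/2$. Choose chains with $k_j\Delta_j^\nu\le1$ and $S_j/\Delta_j^p\to0$. By (2), $k_j\to\infty$, so $\Delta_j\to0$.

Apply Proposition 4.1 with $\varepsilon_j=\Delta_j^p$. Since $k_j\varepsilon_j^p\le\Delta_j^{p+\nu}$, we have $T_j/\Delta_j^p\to0$. The resulting mapping is locally Lipschitz and $\gamma$-regular off $A$, but not on $A$. ∎

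**Remark 5.3.** For $\gamma<1$, the removable sets in Theorems 4.2 and 5.2 are different. Let $\chi(h)=h/\log(1/h)$ and $\chi(0)=0$. On a small interval $[0,h_0]$, the function $\chi$ is convex and increasing, while $\chi(h)^\gamma/h$ is decreasing and at least $1$. Hence $\chi(|s-t|)^\gamma$ is a metric on $[0,h_0]$. Let $A$ be an isometric copy of this metric space in $C[0,h_0]$. Its upper box dimension is at most $p$.

A chain with $k$ links between parameters at distance $h$ satisfies
$$\Delta^p=\frac h{\log(1/h)},\qquad S\ge k\chi(h/k)=\frac h{\log(k/h)},$$
with equality for the uniform subdivision. Letting $k\to\infty$ shows that $A$ is not a $\gamma$-snowflake. If $k\Delta\le1$, then $k\le1/h$ and $S\ge\Delta^p/2$. So $A$ is a weak $\gamma$-snowflake.

## 6 Applications to Directional Regularity and Degenerate Equations

We first return to the notion introduced in [9].

**Corollary 6.1.** *Let $\dim Y\ge2$, let $F:X\rightrightarrows Y$ be closed, and let $\bar z$ be a non-isolated point of $\operatorname{gph}F$. Then $F$ is metrically $\gamma$-regular at $\bar z$ in the direction $(0,0)$ if and only if it is $\gamma$-regular at $\bar z$. If $X$ and $Y$ are finite-dimensional, this is also equivalent to metric $\gamma$-regularity at $\bar z$ in every nonzero direction.*

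*Proof.* Ordinary regularity implies each directional version. For the converse, apply Theorem 3.3 with $E=\{\bar z\}$, $A=\{\bar x\}$ and $K=\{\bar y\}$. The set $K$ is thin by Lemma 2.4. In finite dimensions, finitely many of the cones attached to nonzero directions cover the unit sphere, which gives regularity in the direction $(0,0)$. ∎

The behavior of $x^2$ is thus confined to scalar targets. Under the hypotheses of the corollary, every slope or coderivative criterion in [9] for regularity in the zero direction is a criterion for ordinary Hölder metric regularity.

Regularity off $A$ also follows from a Łojasiewicz-type bound on the derivative.

**Corollary 6.2.** *Let $A\subset X$ be a nowhere dense compact $\gamma$-snowflake. Assume that $\dim Y=\infty$, or that $Y=\mathbb R^m$ and $\mathcal H^{m-1}(A)=0$. Let $F:X\to Y$ be of class $C^1$, and suppose that for some $c>0$,*
$$\|DF(x)^*y^*\|\ge c\,d(x,A)^{p-1}\|y^*\|$$
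*for all $x$ near $A$ and all $y^*\in Y^*$. Then $F$ is $\gamma$-regular on $A$.*

*Proof.* Let $\rho=d(x,A)>0$ be small, put $\mu=c(\rho/2)^{p-1}$, and suppose $s=\|y-F(x)\|\le\mu\rho/4$. Ekeland's principle gives $x'$ with $\|x'-x\|\le2s/\mu\le\rho/2$ at which the local slope of $\|F(\cdot)-y\|$ is at most $\mu/2$.

The image of the unit ball under $DF(x')$ contains $B(0,\mu)$. So this slope is at least $\mu$ unless $F(x')=y$. Hence $F(x')=y$. Since $s=O(\rho^p)$, we have $2s/\mu=O(s^\gamma)$, and $F$ is $\gamma$-regular off $A$. The set $F(A)$ is thin by Lemma 2.4, so Theorem 3.3 applies. ∎

**Example 6.3.** Place the following sets in $\mathbb R^2\times\{0\}\subset\mathbb R^6$, so that Theorem 4.2 and Theorem 5.2, with $m=3$, both apply. Here "removable" refers to both theorems, without loss of order.

1. In the middle-thirds Cantor set and in $\{0\}\cup\{2^{-n}\}$, any two points are separated by a gap of at least one third of their distance. Hence $S\ge(\Delta/3)^p$, and these sets are removable for every $\gamma$.

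2. Let $A$ be an arc with a parametrization $\psi$ for which $\|\psi(s)-\psi(t)\|$ is comparable to $|s-t|^\alpha$. If $\gamma\ge\alpha$, subadditivity of $h\mapsto h^{p\alpha}$ shows that $A$ is a $\gamma$-snowflake. If $\gamma<\alpha$, dividing an arbitrarily short parameter interval into $k$ equal parts gives $S/\Delta^p=O(k^{1-p\alpha})$, so $A$ is not a weak $\gamma$-snowflake. Thus a segment is removable only for $\gamma=1$, and the von Koch curve exactly for $\gamma\ge\log3/\log4$.

3. Let $A=\{0\}\cup\{1/n:n\ge1\}$. The gap containing a point $\xi\in(0,1)\setminus A$ has length at least $\xi^2/2$. A chain from $a$ to $b>a$ crosses every gap between them, so
$$S\ge\int_a^b(\xi^2/2)^{p-1}\,d\xi\ge c\,(b-a)^{2p-1}.$$
On the other hand, the chain $1/n,1/(n+1),\dots,1/(2n)$ has $k=n$, $\Delta=1/(2n)$ and $S\le n^{1-2p}$. Hence $A$ is removable for no $\gamma<1$. The best order in Theorem 4.2 is exactly $\beta=\gamma/(2-\gamma)$.

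## 7 Conclusions

Removing the gauge from a Hölder regularity estimate depends on two conditions: thinness of the singular values, and a snowflake inequality on the singular set. The second condition is vacuous for Lipschitz metric regularity. For $\gamma<1$ it is not determined by Hausdorff dimension, since it can hold for a curve of dimension greater than one and fail for a convergent sequence. For Lipschitz mappings it is needed only along chains with polynomially many links. The codimension assumptions enter only in the necessity statements, and we have not determined their least possible values.
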